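# How Far the Factor-Size Constraint Can Be Relaxed in Additive Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive Bayesian optimization (BO) usually limits the number of variables per factor so that the acquisition function can be maximized. Bardou, Thiran and Begin proposed to drop this limit while keeping a global maximization guarantee. We study how much of this is possible for worst-case data on a box, with the squared-exponential (SE) kernel or a Matérn kernel of smoothness $\nu>2$. (i) For exploitation, the limit can be dropped. A posterior mean of RKHS norm at most 1 can be maximized to accuracy $\zeta$ in $\exp(\tilde O(w/\zeta^2))$ times polynomially many real operations, whatever the sizes and lengthscales of the factors. Here $w$ is the bag size of a given tree decomposition of the graph joining overlapping factors. Under Gap-ETH, the exponent is optimal up to logarithms. (ii) For exploration, the limit cannot be dropped unless P = NP. With one SE factor, a GP-UCB function with values in $[0,1]$ is NP-hard to maximize to *any* fixed accuracy $\zeta<1$. For Matérn kernels, this holds for some fixed $\zeta>0$.

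## 1 Introduction

BO optimizes an expensive black box $f$ by modeling it as a Gaussian process (GP) and querying the maximizer of an acquisition function. A standard choice is GP-UCB [1],

$$\varphi_t(x)=\mu_t(x)+\beta_t^{1/2}\sigma_t(x).\tag{1}$$

The posterior mean $\mu_t$ drives exploitation, and the posterior standard deviation $\sigma_t$ drives exploration.

In high dimension, maximizing (1) is itself difficult. Additive methods write $f$ as a sum of factors and search a grid for each one. Their cost is exponential in the *Maximum Factor Size* (MFS) $\bar d$. Bardou, Thiran and Begin [2] argue that no assumption on $\bar d$ is needed. For their algorithm DuMBO, they report global maximization to accuracy $\zeta$ at cost $O(\bar dN_Ant^3\zeta^{-1})$, with $n$ factors, $t$ observations and $N_A$ iterations of the ADMM solver.

We show that the two terms of (1) behave in opposite ways when $\bar d$ is unrestricted. In a posterior mean of bounded norm, each factor costs about as much as a factor with $\zeta^{-2}$ variables, however large it really is. Under Gap-ETH, this count cannot be improved. For the standard deviation with the SE kernel, no polynomial-time algorithm has a better constant guarantee than returning an arbitrary point, unless P = NP.

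## 2 Background

### 2.1 State of the Art

**Acquisition maximization.** ADD-GPUCB [3], DEC-HBO [4] and junction-tree methods [5] rely on small factors. Branch-and-bound can certify the maximum of a posterior mean [6]. The ADMM theorem [7] invoked in [2] gives convergence to a stationary point, which need not be a global maximizer.

**Dimension-free approximation.** Polynomials of fixed degree can be optimized up to an error proportional to their Frobenius norm [8, 9]. Jain, Koehler and Risteski [10] prove Gap-ETH tightness for Ising models, and our exploitation lower bound transfers that type of argument to GPs. Bakshi et al. [11] treat a problem of unbounded degree, learning the closest product state, in time $d^{\mathrm{poly}(1/\zeta)}$.

Mode-finding algorithms for kernel density estimates [12] assume positive weights. A posterior mean has signed weights, whose total magnitude can far exceed its norm. We know of no earlier approximation scheme for it whose polynomial degree is independent of the accuracy.

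**Hardness.** The optimistic step of linear bandits on a cube is NP-hard to approximate beyond some fixed ratio [13]. Wycoff [14] proves that exact maximization of UCB is NP-hard for a spherical-linear model on the cube. Our exploration bounds concern standard stationary kernels, and for the SE kernel they exclude every nontrivial constant accuracy.

### 2.2 Contributions

Table 1 summarizes the results. Its lower bounds assume Gap-ETH, and its last three rows omit polynomial factors.

| Task | Upper bound | Lower bound |
|---|---|---|
| Acquisition, as reported in [2] | $O(\bar dN_Ant^3\zeta^{-1})$ | none |
| Mean of norm $\le1$, any $\bar d$ | $\exp(\tilde O(w/\zeta^2))$ | $\exp(\Omega(w/\zeta^2))$ |
| GP-UCB, one SE factor, any fixed $\zeta<1$ | $2^{O(\bar d)}$ | $2^{\Omega(\bar d)}$ |
| GP-UCB, one Matérn factor, some fixed $\zeta>0$ | $2^{O(\bar d)}$ | $2^{\Omega(\bar d)}$ |

*Table 1. The last two rows take $\beta_t=1$, zero outputs and a box whose diameter is a bounded number of lengthscales. Their upper bound is grid search.*

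Section 3 states the model and a dimension-reduction theorem. Section 4 gives the algorithm and Section 5 the lower bounds. All proofs are in the appendices.

## 3 Problem Formulation and First Results

### 3.1 Core Assumptions

**Assumption 3.1.** The domain $\mathcal D\subset\mathbb R^d$ is a compact box, and $f=\sum_{i=1}^nf^{(i)}(x_{\mathcal V_i})$, where the sets $\mathcal V_i$ cover the variables. The factors are independent centered GPs with kernels

$$k^{(i)}(x,x')=\lambda_i\,\psi\Big(\sum_{j\in\mathcal V_i}(x_j-x_j')^2/\ell_{ij}^2\Big),\qquad \lambda_i>0,\quad\sum_i\lambda_i=1.$$

The lengthscales $\ell_{ij}>0$ are arbitrary.

**Assumption 3.2.** The profile $\psi$ is fixed. It is either the SE profile $e^{-u/2}$ or a Matérn profile with $\nu>2$.

This includes the Matérn-$5/2$ kernel used in [2]. In both cases

$$\psi(u)=\int e^{-su}\,\pi(ds)\tag{2}$$

for a probability measure $\pi$. For SE, $s=1/2$. For Matérn, $s=\nu/(2\Gamma)$ with $\Gamma\sim\mathrm{Gamma}(\nu,1)$. The numbers $\psi_1=-\psi'(0)$ and $\psi_2=\psi''(0)$ are finite, and $\psi(r^2)$ decays at least exponentially in $r$. Implicit constants may depend on $\psi$.

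Let $k=\sum_ik^{(i)}$. Given queries $x^1,\dots,x^t\in\mathcal D$ with Gram matrix $K$, outputs $y$ and noise variance $\sigma^2$,

$$\mu_t=\sum_{p=1}^t\alpha_pk(\cdot,x^p),\qquad\alpha=(K+\sigma^2I)^{-1}y,\qquad\|\mu_t\|_k^2=\alpha^\top K\alpha.$$

Here $\|\cdot\|_k$ is the norm of the reproducing kernel Hilbert space (RKHS). We have $|\mu_t(x)|\le\|\mu_t\|_k$ and $\|\alpha\|_1\le t\|y\|_\infty/\sigma^2$. A *$\zeta$-maximizer* is a point of $\mathcal D$ whose value is within $\zeta$ of the maximum.

As in [2], two factors are *neighbors* if they share a variable. We are given a tree decomposition of the neighbor graph with at most $w$ factors per bag. One can always take $w=n$. A chain of factors has $w=2$, regardless of how many variables they contain or share.

Upper bounds count real arithmetic operations, comparisons, square roots and evaluations of $\psi$ and $\psi'$. Lower bounds concern Turing machines with rational inputs.

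### 3.2 Spectral Dimension Reduction

After rescaling its coordinates, each factor of $\mu_t$ has the form

$$g(x)=\sum_{p=1}^t\alpha_p\psi(\|x-x^p\|^2),\qquad x\in\mathbb R^{\bar d}.\tag{3}$$

We write $\|g\|$ for its norm in the RKHS of $\psi(\|x-x'\|^2)$. The next theorem shows that $g$ is nearly invariant under rotations about a small subspace, and that linear algebra finds this subspace.

**Theorem 3.3.** *Let $g$ be as in (3) with $\|g\|\le1$. Let $c\in\mathbb R^{\bar d}$, $R>0$ and $\varepsilon\in(0,1)$. In $\mathrm{poly}(\bar d,t)$ operations one can find an affine subspace $S\ni c$ with*

$$\dim S\le\varepsilon^{-2}\log\frac{2+2\psi_1R^2}{\varepsilon^2}$$

*and a function $G$ such that, whenever $\mathrm{dist}(x,S)\le R$,*

$$\big|g(x)-G\big(P_Sx,\mathrm{dist}(x,S)\big)\big|\le2\varepsilon.$$

*Here $P_S$ is the orthogonal projection onto $S$.*

The proof (Appendix A) adds directions greedily, in the spirit of weak regularity [8]. Because $g$ has unbounded degree, a useful direction may capture almost none of its norm. We therefore measure progress by a damped harmonic number of the degree that remains outside $S$.

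## 4 A Dimension-Free Algorithm for Exploitation

The algorithm has two stages. First, each factor replaces its data by a few pseudo-observations.

**Proposition 4.1.** *Let $g$ be as in (3) with $\|g\|\le1$, let $\varepsilon\in(0,1/2]$, and let $\Lambda\ge3+\|\alpha\|_1$. One can find at most $4/\varepsilon^2$ points $z^l$ and signs such that*

$$\sup_{x\in\mathbb R^{\bar d}}\Big|g(x)-\frac\varepsilon2\sum_l\pm\,\psi(\|x-z^l\|^2)\Big|\le\varepsilon,$$

*using $\mathrm{poly}(\bar d,t)\exp\big(O(\varepsilon^{-2}\log^2(\varepsilon^{-1}\log\Lambda))\big)$ operations.*

That such points exist follows from the classical perceptron or matching-pursuit argument [15]. Theorem 3.3 makes it possible to find them (Appendix B).

Second, the factors pass messages indexed by rounded partial distances to their pseudo-observations. This avoids enumerating the values of shared variables (Appendix C).

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold, and let $\|\mu_t\|_k\le1$ and $\zeta\in(0,1/2]$. A deterministic algorithm finds a $\zeta$-maximizer of $\mu_t$ in*

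$$\mathrm{poly}(d,n,t,\|\alpha\|_1)\cdot\exp\big(O(w\zeta^{-2}\log^2(w/\zeta))\big)$$

*operations. The polynomial does not depend on $\zeta$, $w$, the MFS or the lengthscales.*

For a mean of norm $B$, rescaling replaces $\zeta$ by $\zeta/B$. If the outputs are exact values of a function of norm at most $B$, then $\|\mu_t\|_k\le B$ for every $t$. With noisy outputs, the norm may grow with $t$.

## 5 Optimality

We use gap 3-SAT in the form stated in [16, Theorem 6 and Conjecture 7]. The input has $m$ clauses, and each variable occurs in a bounded number of them. It is either satisfiable, or every assignment violates a fixed positive fraction of the clauses. For suitable constants, distinguishing these cases is NP-hard. *Gap-ETH* asserts that, for suitable constants, it takes time $2^{\Omega(m)}$. Our reductions are deterministic, so they also cover randomized algorithms under the randomized versions of these hypotheses.

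The first bound matches the exponent of Theorem 4.2, up to logarithms (Appendix D).

**Theorem 5.1.** *Under Gap-ETH, for each $\psi$ in Assumption 3.2 there is $c>0$ with the following property. For every fixed $n=w\ge1$, no algorithm solves the problem of Theorem 4.2 in time $\mathrm{poly}(d,t,\|\alpha\|_1)\,2^{cw/\zeta^2}$. This holds even when $\sigma=1$ and $\bar d=O(\zeta^{-2})$.*

For exploration, take $n=1$, $\sigma=1$, $\beta_t=1$ and $y=0$. The acquisition function of DuMBO then coincides with (1), and $\varphi_t=\sigma_t\in[0,1]$. In particular, every point is a 1-maximizer.

**Theorem 5.2.** *In this setting, with the SE kernel, finding a $\zeta$-maximizer of $\varphi_t$ is NP-hard for every fixed $\zeta\in(0,1)$. Under Gap-ETH it takes time $2^{\Omega(\bar d)}$. The instances have $t\le\bar d^{O(1)}$. The implicit constants depend on $\zeta$.*

**Theorem 5.3.** *In the same setting, for each $\psi$ in Assumption 3.2 there is $\zeta_0>0$ such that finding a $\zeta_0$-maximizer of $\varphi_t$ is NP-hard, even with $t=O(\bar d)$. Under Gap-ETH it takes time $2^{\Omega(\bar d)}$.*

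These are proved in Appendices E and F. The hard boxes have bounded diameter. Equivalently, they are unit cubes with lengthscale of order $\sqrt{\bar d}$, the scaling recommended in [17]. Since $\sigma_t$ is $\sqrt{2\psi_1}$-Lipschitz, a grid of size $2^{O(\bar d)}$ solves these instances, so the order of the exponent is tight.

Under randomized Gap-ETH, it follows that DuMBO cannot maximize its acquisition function on every dataset at the reported cost unless $N_A$ is exponential in the MFS.

## 6 Conclusion

For SE and smooth Matérn kernels, the MFS assumption can be removed when maximizing a posterior mean of bounded norm. Under Gap-ETH, the cost is governed by $w/\zeta^2$, up to logarithms in the exponent. Under the same hypothesis, GP-UCB keeps an exponential dependence on the MFS, even at constant accuracy.

These bounds concern one maximization step on worst-case data. They are not regret lower bounds. It remains open whether the logarithms in Theorem 4.2 can be removed, and whether Theorem 5.2 extends to Matérn kernels.

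## A Spectral Dimension Reduction

This appendix proves Theorem 3.3. Translate $c$ to the origin, and set $\eta=\varepsilon^2/(2+2\psi_1R^2)$ and $\theta=1-\eta$.

**Features.** Fix an orthonormal basis. For a multi-index $m$, define the usual Gaussian features

$$\phi_{s,m}(x)=e^{-s\|x\|^2}\prod_j\frac{(\sqrt{2s}\,x_j)^{m_j}}{\sqrt{m_j!}}.$$

For $\vartheta\in[0,1]^{\bar d}$, the exponential series and (2) give

$$\int\sum_m\vartheta^m\phi_{s,m}(x)\phi_{s,m}(x')\,\pi(ds)=\psi\Big(\|x\|^2+\|x'\|^2-2\sum_j\vartheta_jx_jx'_j\Big).\tag{4}$$

Put $\hat g_{s,m}=\sum_p\alpha_p\phi_{s,m}(x^p)$ and $E_m=\int\hat g_{s,m}^2\,\pi(ds)$. Then

$$g(x)=\int\sum_m\hat g_{s,m}\phi_{s,m}(x)\,\pi(ds),\qquad\sum_mE_m=\|g\|^2\le1.$$

**Potential.** Let $S$ be a subspace, and let $Q$ be the projection onto $S^\perp$. Choose the basis so that each vector lies in $S$ or in $S^\perp$. Let $\kappa=\kappa(m)$ be the total degree of $m$ in the coordinates of $S^\perp$. Define

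$$\Phi(S)=\sum_mE_m\sum_{l=1}^{\kappa(m)}\frac{\theta^l}{l}\in[0,\log(1/\eta)].$$

Write $\rho_{pq}=\|x^p-x^q\|^2$ and $b_{pq}=\langle Qx^p,Qx^q\rangle$. By (4), for $v\in[0,1]$,

$$\sum_mE_mv^{\kappa}=\sum_{p,q}\alpha_p\alpha_q\,\psi\big(\rho_{pq}+2(1-v)b_{pq}\big).$$

The total weight of each value of $\kappa$ is therefore independent of the chosen basis, and so is $\Phi(S)$.

**A computable matrix.** Set

$$M_S=\sum_{p,q}\alpha_p\alpha_q\,\frac{\psi(\rho_{pq}+2\eta b_{pq})-\psi(\rho_{pq}+2b_{pq})}{b_{pq}}\;Qx^p(Qx^q)^\top.$$

When $b_{pq}=0$, the quotient is read as $-2\theta\psi'(\rho_{pq})$.

Let $u\in S^\perp$ be a unit vector, and take it as the $j$th basis vector. Sum (4) over pairs of data points with weights $\alpha_p\alpha_q$. Differentiate in $\vartheta_j$ at the point where $\vartheta$ equals $1$ on $S$ and $v<1$ on $S^\perp$. This gives

$$\sum_{m:\kappa\ge1}E_mm_jv^{\kappa-1}=-2\sum_{p,q}\alpha_p\alpha_q\,\psi'\big(\rho_{pq}+2(1-v)b_{pq}\big)\,x^p_jx^q_j.$$

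Integrating over $v\in[0,\theta]$ yields

$$u^\top M_Su=\sum_{m:\kappa\ge1}E_m\,\frac{m_j}{\kappa}\,\theta^\kappa.\tag{5}$$

**The greedy step.** Adding $u$ to $S$ replaces $\kappa$ by $\kappa-m_j$. Since $\theta^l/l$ decreases in $l$, equation (5) implies

$$\Phi(S)-\Phi(S+\mathbb Ru)\ge u^\top M_Su.$$

Start from $S=\{0\}$. While some unit vector $u\in S^\perp$ has $u^\top M_Su>\varepsilon^2$, add it to $S$. Symmetric Gaussian elimination on $\varepsilon^2I-M_S$, restricted to $S^\perp$, finds such a vector or shows that none exists. The loop ends after at most $\min\{\bar d,\varepsilon^{-2}\log(1/\eta)\}$ steps.

**The error.** Let $r=\mathrm{dist}(x,S)\le R$. By (4), the terms of $g(x)$ with $\kappa=0$ sum to

$$G(P_Sx,r):=\sum_p\alpha_p\,\psi\big(\|P_Sx-P_Sx^p\|^2+r^2+\|Qx^p\|^2\big).$$

If $r=0$, there are no other terms. Otherwise write $x=P_Sx+ru$ and take $u$ as the $j$th basis vector. Then $\phi_{s,m}(x)=0$ unless $m_j=\kappa$.

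Split each remaining term using $1=\theta^{\kappa/2}+(1-\theta^{\kappa/2})$. Cauchy–Schwarz and the inequality $(1-\theta^{\kappa/2})^2\le1-\theta^\kappa$ give

$$|g(x)-G(P_Sx,r)|\le\Big(\sum_{m:\,m_j=\kappa\ge1}E_m\theta^\kappa\Big)^{1/2}+\Big(\int\sum_m(1-\theta^\kappa)\phi_{s,m}(x)^2\,\pi(ds)\Big)^{1/2}.$$

The first term is at most $\varepsilon$, by (5) and the stopping rule. By (4), the square of the second is $1-\psi(2\eta r^2)\le2\psi_1\eta R^2\le\varepsilon^2$. ∎

## B Pseudo-Observations

**Lemma B.1.** *Under the hypotheses of Proposition 4.1, and within its operation bound, one can find $z$ with $|g(z)|\ge\sup|g|-5\varepsilon$.*

*Proof.* Choose $R\ge1$ with $R=O(\log(\Lambda/\varepsilon))$ and $\Lambda\psi(R^2)\le\varepsilon$. Any $x$ with $|g(x)|>\varepsilon$ is then within distance $R$ of a data point $c$. If there is no such $x$, every $z$ works.

For each data point $c$, compute $S$ by Theorem 3.3. If $S$ is not the whole space, extend it by one orthogonal direction. Call the resulting subspace $S'$.

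Every $x$ within distance $R$ of $c$ can be rotated about $S$ to a point $x'\in S'$. This preserves its projection onto $S$, its distance to $S$ and its distance to $c$. Hence $|g(x)-g(x')|\le4\varepsilon$.

Moreover, $g$ is $\sqrt{2\psi_1}$-Lipschitz, because $|g(x)-g(x')|^2\le2-2\psi(\|x-x'\|^2)$. Cover the ball of radius $R$ about $c$ in $S'$ by a grid of spacing $\varepsilon/\sqrt{2\psi_1\dim S'}$. This loses at most another $\varepsilon$. The logarithm of the grid size is $O(\varepsilon^{-2}\log^2(R/\varepsilon))$. Return the point of largest $|g|$ over all $t$ grids. ∎

*Proof of Proposition 4.1.* Start with the residual $h=g$. Use Lemma B.1, with $\varepsilon/10$ in place of $\varepsilon$, to find $z$ with $|h(z)|\ge\sup|h|-\varepsilon/2$. If $|h(z)|\le\varepsilon/2$, stop. Otherwise subtract $\frac\varepsilon2\operatorname{sign}(h(z))\,\psi(\|\cdot-z\|^2)$ from $h$.

Each subtraction lowers $\|h\|^2$ by $\varepsilon|h(z)|-\varepsilon^2/4\ge\varepsilon^2/4$. There are thus at most $4/\varepsilon^2$ of them. Throughout, $\|h\|\le1$ and the coefficients of $h$ have $\ell_1$ norm at most $\Lambda+2/\varepsilon$. The operation bound follows. ∎

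## C Message Passing and Time Complexity

This appendix proves Theorem 4.2. Let $\varepsilon=\zeta/7$ and $\Lambda=3+nd+\|\alpha\|_1$.

**Compressing the factors.** Let $b_i$ be the norm of $\mu_t^{(i)}=\sum_p\alpha_pk^{(i)}(\cdot,x^p)$, viewed in its rescaled coordinates as a function of the form (3). Then $\sum_ib_i^2/\lambda_i=\alpha^\top K\alpha\le1$, so $\sum_ib_i\le1$.

Apply Proposition 4.1 to each $\mu_t^{(i)}/(b_i+\lambda_i)$, whose coefficients have $\ell_1$ norm at most $\|\alpha\|_1$. Since $\sum_i(b_i+\lambda_i)\le2$, the mean $\mu_t$ is uniformly within $2\varepsilon$ of

$$\sum_{i,l}a_{il}\,\psi\Big(\sum_{j\in\mathcal V_i}(x_j-z^{il}_j)^2/\ell_{ij}^2\Big),\qquad\text{where }\sum_{i,l}|a_{il}|\le4/\varepsilon.$$

Each factor has at most $4/\varepsilon^2$ terms.

Choose $U=O(\log^2(1/\varepsilon))$ with $\psi(U)\le\varepsilon^2/8$. For a set $I$ of variables, define

$$D_{il}(x_I)=\sum_{j\in I\cap\mathcal V_i}\Big(\min\{(x_j-z^{il}_j)^2/\ell_{ij}^2,\,U\}+\frac{\varepsilon^2}{8\psi_1d}\Big).$$

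The truncation and the added constants each change a value of $\psi$ by at most $\varepsilon^2/8$. Hence $F(x)=\sum_{i,l}a_{il}\psi(D_{il}(x))$ satisfies $|F-\mu_t|\le3\varepsilon$. It suffices to find an $\varepsilon$-maximizer of $F$.

**A shallow tree of variables.** Call a factor *closed* at $I$ if $\mathcal V_i\subseteq I$. Call it *active* at $I$ if it meets $I$ but is not closed.

By [18], the given decomposition can be converted in polynomial time into a rooted binary one of depth $O(\log n)$, with bags of size at most $3w$. The factors containing a given variable form a clique, so they share a bag. Attach the variable to one such bag.

At each bag, merge the attached variables along a balanced binary tree. Then merge the result with the union of the variable sets coming from the child bags. This produces a binary tree on the variables, of height $H=O(\log(2nd))$. Any factor active at one of its nodes belongs to the corresponding bag, because the bags containing a factor are connected. So at most $3w$ factors are active at each node.

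**Messages.** We use geometric rounding, as in [19]. Let $\delta=\varepsilon^2/(4H+4)$. The *level* of $D_{il}$ is the integer $e$ with $(1+\delta)^e\le D_{il}<(1+\delta)^{e+1}$. When $I$ meets $\mathcal V_i$, there are at most $J=O(\delta^{-1}\log(d/\varepsilon))$ possible levels.

The *signature* of $x_I$ lists the levels of all terms of active factors. Its *score* is the sum of $a_{il}\psi(D_{il}(x_I))$ over closed factors. Each node forms a list of candidates and keeps one of highest score for each signature.

- At an internal node, the candidates are all concatenations of assignments kept by its two children.
- At a leaf, the interval of the variable splits into $O(nJ/\varepsilon^2)$ pieces on which all levels are constant. The candidates are the endpoints and midpoints of these pieces.

**Correctness.** We claim that, at a node $I$ of height $h$, every $x_I$ has a kept representative with two properties:

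1. Each active $D_{il}$ is preserved up to a factor $(1+\delta)^{h+1}$.
2. The score decreases by at most $(H+1)\delta\sum_{i\text{ closed}}\sum_l|a_{il}|$.

By (2), $|u\psi'(u)|\le1$, so $|\psi(u)-\psi(u')|\le|\log(u/u')|$. At a leaf, some candidate has the same levels as $x_I$, which proves the claim there.

At an internal node, concatenate the representatives from the children. The summands of $D_{il}$ are positive, so each term of an active or newly closed factor is preserved up to $(1+\delta)^h$. A newly closed term therefore loses at most $h\delta|a_{il}|$. Passing to the kept candidate with the same signature costs one more factor $1+\delta$ and does not lower the score. This proves the claim.

At the root the score is $F$, and the loss is at most $(H+1)\delta\cdot4/\varepsilon=\varepsilon$.

**Cost.** Each node keeps at most $J^{12w/\varepsilon^2}$ assignments. With Proposition 4.1, the total cost is

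$$\mathrm{poly}(d,n,t)\exp\big(T\log^2(L/\zeta)\big),\qquad T=O(w/\zeta^2),\quad L=\log\Lambda.$$

We have $T\log^2(L/\zeta)\le2T\log^2L+2T\log^2(1/\zeta)$. If $L\ge36T^2$, then $2T\log^2L\le6T\sqrt L\le L$, which contributes only a factor $\Lambda$. Otherwise $\log L=O(\log(w/\zeta))$. Both cases give the stated bound. ∎

## D Lower Bound for Exploitation

All three reductions start from the same problem.

**Lemma D.1.** *There are constants $\Delta\in\mathbb N$ and $\varepsilon_0\in(0,1)$ for which the following is NP-hard and, under Gap-ETH, takes time $2^{\Omega(N)}$. The input is an integer matrix $A$ with $N$ columns, where $N$ is a power of 4. It has no zero rows, and all rows and columns have $\ell_1$ norm at most $\Delta$. The task is to distinguish:*

- *(yes) $A\xi=0$ for some $\xi\in\{\pm1\}^N$;*
- *(no) $\|A\xi\|^2\ge\varepsilon_0N$ for all $\xi\in\{\pm1\}^N$.*

*Proof.* Start from gap 3-SAT with $m$ clauses. Repeat literals so that each clause has three, and encode truth by $+1$. For a clause $C$ with literals $l_1,l_2,l_3$, introduce three new variables and the equation

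$$l_1+l_2+l_3=r_C+b_C+b_C'.$$

Also impose $r_C=r_{C'}$ along the edges of a bounded-degree expander on the clauses. A satisfying assignment extends to a sign solution with every $r_C=1$.

Conversely, suppose a sign vector violates at most $\gamma m$ equations. By expansion, all but $O(\gamma m)$ of the $r_C$ agree. After a global sign change, their common value is $1$. All but $O(\gamma m)$ clauses then have $l_1+l_2+l_3\ge-1$, so they are satisfied.

In the no case, every sign vector thus violates $\Omega(m)$ equations, each by at least 1. Pad with zero columns to make $N=\Theta(m)$ a power of 4. ∎

Note that $\|A\|\le\Delta$. All lengthscales below equal 1.

*Proof of Theorem 5.1.* Let $J=A^\top A$, and call $e=\{u,v\}$ an *edge* if $u\ne v$ and $J_e:=J_{uv}\ne0$. Then $\sum_e|J_e|\le\Delta^2N$ and $\sum_eJ_e^2\le\Delta^4N$.

The function $h(\xi)=-\sum_eJ_e\xi_u\xi_v$ is multilinear. At sign vectors it equals $(\operatorname{tr}J-\|A\xi\|^2)/2$. Its maximum on $[-1,1]^N$ is therefore $\operatorname{tr}J/2$ in the yes case, and at least $\varepsilon_0N/2$ lower in the no case.

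Split the variables into $n$ nearly equal groups. Let $\mathcal V_i$ consist of group $i$ and all variables joined to it by an edge. Then $|\mathcal V_i|=O(N/n)$, and each edge $e$ lies in some number $c_e\ge1$ of factors.

Set $\lambda_i=1/n$, $\gamma=\varepsilon_0/(20\Delta^2)$ and $\mathcal D=[-a,a]^N$. Choose a rational $a=\Theta(\sqrt{n/N})$ small enough that $\psi''\ge(1-\gamma)\psi_2$ on $[0,4a^2\bar d]$. For each edge and each $\tau,\tau'\in\{\pm1\}$, place a query at $a(\tau\mathbf e_u+\tau'\mathbf e_v)$ with coefficient

$$\alpha_p=-\tau\tau'\frac{\rho\,nJ_e}{16\psi_2a^4c_e},\qquad\text{where }\rho=\frac{a^2}{\Delta^2}\sqrt{\frac{\psi_2}{nN}}.$$

If a factor omits $u$ or $v$, the four contributions of this edge cancel. Otherwise the mean value theorem for second differences gives

$$\sum_{\tau,\tau'}\tau\tau'\,\psi\big(\|x_{\mathcal V_i}\|^2+2a^2-2a\tau x_u-2a\tau'x_v\big)=16a^2x_ux_v\,\psi''(\chi)$$

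for some $\chi\in[0,4a^2\bar d]$. On $\mathcal D$, the function $g=\sum_p\alpha_pk(\cdot,x^p)$ thus satisfies

$$g(x)=-\rho\sum_e\omega_e(x)J_e\,\frac{x_ux_v}{a^2},\qquad\omega_e(x)\in[1-\gamma,1].$$

It follows that $|g(x)-\rho h(x/a)|\le\rho\varepsilon_0N/20$. At each query only one edge contributes to $g$, so

$$\|g\|_k^2=\sum_p\alpha_pg(x^p)\le\frac{\rho^2n\Delta^4N}{4\psi_2a^4}=\frac14.$$

Choose a rational $\zeta$ between $\rho\varepsilon_0N/40$ and $\rho\varepsilon_0N/20$. Then $\zeta=\Theta(\sqrt{n/N})$, so $\zeta\le1/2$ for large $N$. Let $y$ be a rational vector within Euclidean distance $\zeta$ of $(K+I)\alpha$. Since $(K+I)^{-1}K(K+I)^{-1}\preceq I/4$, the resulting posterior mean has $\|\mu_t-g\|_k\le\zeta/2$. In particular, $\|\mu_t\|_k\le1$.

Any $\zeta$-maximizer $x$ of $\mu_t$ has $h(x/a)\ge\max h-\varepsilon_0N/5$, which decides the instance. The input size and the $\ell_1$ norm of the coefficients are polynomial in $N$. Finally, $n/\zeta^2=\Theta(N)$ and $\bar d=O(\zeta^{-2})$, with constants independent of $n$. ∎

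## E Lower Bound for Exploration with the SE Kernel

This appendix proves Theorem 5.2. The constant gap of Lemma D.1 is amplified by an analogue of the tribes function [20].

**The domain.** Let $W=\ker A$, $\gamma=\varepsilon_0/\Delta^2$ and $\delta=(1-\zeta)/5$. Let $L$ be a large constant that is a perfect square. Set

$$a=\sqrt{L/N},\qquad b=\lceil e^{(1-\gamma/2)L}\rceil,\qquad\mathcal D=([-a,a]^N)^b.$$

Thus $d=\bar d=bN$, and $\|x\|^2\le bL$ on $\mathcal D$. Write $x_{(1)},\dots,x_{(b)}$ for the blocks of $x$. Call a block *large* if $\|P_Wx_{(l)}\|^2>(1-\gamma)L$.

In the no case, every sign vector has squared distance at least $\|A\xi\|^2/\Delta^2\ge\gamma N$ from $W$. By convexity, no block can be large. In the yes case, every block can attain $\|P_Wx_{(l)}\|^2=L$. Define

$$V(x)=\prod_{l=1}^b\big(1-e^{-\|P_Wx_{(l)}\|^2}\big).$$

In the yes case, $\max V\ge1-be^{-L}$. At any point with no large block, $V(x)\le\exp(-e^{\gamma L/2})$. Fix $L$ so that the first bound is at least $(1-\delta)^2$ and the second is at most $\delta^2$.

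We now construct queries for which

$$\sqrt{V(x)}\le\sigma_t(x)\le\sqrt{V(x)}+2\delta\qquad\text{for all }x\in\mathcal D.\tag{6}$$

**The queries.** Choose an orthonormal basis adapted to $W\oplus W^\perp$ in each block. In this basis,

$$f(x)=\sum_mZ_m\phi_m(x),\qquad\phi_m(x)=e^{-\|x\|^2/2}\frac{x^m}{\sqrt{m!}},$$

where the $Z_m$ are independent standard Gaussians. The numbers $\phi_m(x)^2$ form the joint law of independent Poisson variables with means $x_j^2$.

Call $m$ *hidden* if it has positive degree in the $W$-coordinates of every block, and *visible* otherwise. The hidden part of $f(x)$ has variance exactly $V(x)$.

Let $D=\lceil bL/\delta^2\rceil$, and let $h\le\min\{1,a/D\}$ be chosen below. Scale the basis vectors to step vectors $v_j$ with lengths in $[h/2,h]$. By constructing the basis with rational Gram–Schmidt, we may take the $v_j$ rational.

For each visible $m$ with $|m|\le D$, query the point $\sum_jm_jv_j$ exactly $\lceil h^{-2D-2}\rceil$ times. These points have norm at most $Dh\le a$, so they lie in $\mathcal D$.

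**The lower bound in (6).** Each query has zero $W$-component in some block, so all hidden features vanish there. The hidden part of $f$ is therefore independent of the data and of the visible part. Hence $\sigma_t^2\ge V$.

**The upper bound in (6).** Put $F(x)=e^{\|x\|^2/2}f(x)$, so that $\partial^mF(0)=\sqrt{m!}\,Z_m$. Fix a visible $m$ with $|m|\le D$. Every $m'\le m$ is also visible, so the forward difference quotient of $F$ of order $m$ uses only queried points.

This quotient is an average of $\partial^mF$ over points within distance $Dh$ of the origin. It involves at most $D$ coordinates, on which $F$ has the smooth covariance $e^{\langle x,x'\rangle}$. It is thus within $O_D(h)$ of $\partial^mF(0)$ in $L^2$, with a constant independent of $d$. Replacing values of $f$ by averaged outputs adds an error of $O_D(h^{-D}h^{D+1})=O_D(h)$.

We obtain estimators $\hat Z_m$ with $L^2$ error $O_D(h)$. Estimate $f(x)$ by the sum of $\hat Z_m\phi_m(x)$ over visible $m$ with $|m|\le D$. There are at most $(d+1)^D$ such terms, and $|\phi_m|\le1$. By Markov's inequality,

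$$\sum_{|m|>D}\phi_m(x)^2\le\|x\|^2/D\le\delta^2.$$

The posterior standard deviation is at most the $L^2$ error of any estimator, so

$$\sigma_t(x)\le\sqrt{V(x)}+\delta+O_D\big(h(d+1)^D\big).$$

An inverse-polynomial choice of $h$ gives (6), with $t=N^{O(1)}$.

**The decision.** In the yes case, a $\zeta$-maximizer has $\sigma_t(x)\ge1-\delta-\zeta=4\delta$. A point with no large block has $\sigma_t(x)\le3\delta$. The returned point therefore has a large block exactly in the yes case, and this can be checked in polynomial time. Since $\bar d=O(N)$, both claims follow. ∎

## F Lower Bound for Exploration with Linearly Many Queries

This appendix proves Theorem 5.3. Let $M$ be a large constant integer, $a=1/(M\sqrt N)$ and $\mathcal D=[-a,a]^N$. Then $\|x\|\le1/M$ on $\mathcal D$. The constants in the error terms below depend only on $\psi$, $\Delta$ and $\varepsilon_0$.

**The queries.** Greedy coloring partitions the rows $A_r$ into at most $\Delta^2$ groups, each consisting of rows with disjoint supports. A group has at most $N$ rows. Assign them distinct columns of a Hadamard matrix $H$ of order $N$, and form the $N$ points

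$$z^p=\frac a\Delta\sum_{r\text{ in the group}}H_{pr}A_r^\top\in\mathcal D.$$

The columns of $H$ are orthogonal. Summing over the points of all groups therefore gives

$$\sum_p\langle x,z^p\rangle^2=\frac{\|Ax\|^2}{M^2\Delta^2}\le\frac{\|x\|^2}{M^2}\qquad\text{for all }x\in\mathbb R^N.\tag{7}$$

Query each of $z^p$ and $-z^p$ exactly $M$ times, and query the origin $M^4$ times. Then $t\le2M\Delta^2N+M^4$.

**The posterior variance.** The even and odd parts of $f$ are independent. Half-sums and half-differences of the averaged outputs at $\pm z^p$ observe them separately, with independent noises of variance $1/(2M)$. Hence $\sigma_t^2=\sigma_{\rm even}^2+\sigma_{\rm odd}^2$.

Estimate the even part by the average output at the origin. Taylor's theorem gives

$$\sigma_{\rm even}^2(x)\le\tfrac32+\tfrac12\psi(4\|x\|^2)-2\psi(\|x\|^2)+M^{-4}\le(4\psi_2+1)M^{-4}.$$

On $\mathcal D$, the odd part has kernel

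$$k_{\rm o}(x,x')=\tfrac12\big(\psi(\|x-x'\|^2)-\psi(\|x+x'\|^2)\big)=2\psi_1\langle x,x'\rangle\big(1+O(M^{-2})\big).$$

By (2), we can also write

$$k_{\rm o}(x,x')=\int e^{-s\|x\|^2-s\|x'\|^2}\sinh(2s\langle x,x'\rangle)\,\pi(ds).$$

The series for $\sinh$ shows that this is $\langle x,x'\rangle$ times a positive semidefinite kernel whose diagonal is at most $2\psi_1$. By the Schur product theorem and (7), the Gram matrix $K_{\rm o}$ of $k_{\rm o}$ at the points $z^p$ has norm at most $2\psi_1M^{-2}$.

All eigenvalues of $(K_{\rm o}+I/(2M))^{-1}$ are therefore $2M(1+O(1/M))$. The posterior variance formula and (7) now give

$$\sigma_t^2(x)=q(x)+O(M^{-4}),\qquad q(x)=2\psi_1\|x\|^2-\frac{8\psi_1^2}{M\Delta^2}\|Ax\|^2.$$

**The decision.** For $M\ge4\psi_1$, the function $q$ is convex, so its maximum is attained at a corner of $\mathcal D$. In the yes case this maximum is $2\psi_1M^{-2}$. In the no case it is lower by at least $8\psi_1^2\varepsilon_0\Delta^{-2}M^{-3}$.

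Set $\zeta_0=M^{-4}$. Since $\sigma_t\le1$, a $\zeta_0$-maximizer of $\sigma_t$ maximizes $q$ up to $O(M^{-4})$. For a sufficiently large constant $M$, evaluating $q$ at this point decides the instance. Here $\bar d=N$ and $t=O(\bar d)$. ∎
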